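# Approximation Algorithms for Matroid Augmentation

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider the problem of adding a cheapest set of elements to a basis of a matroid so that the result has no coloop, or so that it is connected. In a graphic matroid these tasks amount to raising the edge or the vertex connectivity from 1 to 2, and both can be approximated within a factor of 2. In general matroids both contain Set Cover. For each of the two problems we prove a dichotomy over all minor-closed classes of matroids. Either a randomized polynomial-time algorithm achieves a constant expected ratio on the class, for arbitrary nonnegative weights, or every instance of Set Cover can be encoded in the class.

Suppose the class is representable over a fixed finite field of characteristic $p$. Then the first problem has a constant ratio if the class omits some $GF(p)$-representable matroid, and the second has one if the class omits some cographic matroid. In the remaining cases a ratio of $c\log n$ is NP-hard, for some $c>0$. We deduce constant ratios for the Flexible Matroid Basis problem on regular and bicircular matroids, which answers a question of Adjiashvili, Hommelsheim and Mühlenthaler. The main tool is a new sufficient condition for weighted hitting set to have a constant integrality gap.

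## 1 Introduction

A spanning tree is a cheapest way to connect a network, but it does not survive a single failure. Khuller and Thurimella [KT93] use branchings to protect a tree against the loss of an edge, or of a vertex, at no more than twice the optimal cost. They also ask what further approximation algorithms may come out of matroid theory. Both of their problems can be stated for a basis of any matroid, and we determine how far beyond graphs a constant factor persists.

**The Matroid Augmentation Problem:** We are given a matroid $M$ on a set $E$ of $n$ elements, and a basis $B$. The elements of $E-B$ are called *links*, and each link $f$ has a weight $w(f)\ge 0$. We seek a set of links $Aug$ of least weight that meets one of two requirements.

- In *bridgeless augmentation*, $B\cup Aug$ must still span $M$ after the loss of any one element.
- In *connected augmentation*, the restriction of $M$ to $B\cup Aug$ must be a connected matroid.

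For graphs these requirements are 2-edge connectivity and 2-vertex connectivity.

Both problems depend only on the *fundamental graph* $\Gamma(M,B)$. This is the bipartite graph whose *rows* are the elements of $B$ and whose *columns* are the links, each link being adjacent to the other elements of its fundamental circuit. We say that a bipartite graph *occurs* in $M$ if, with its given rows and columns, it is a fundamental graph of some minor of $M$.

Let $P_j$ have $j$ columns and $2^j$ rows, one adjacent to each subset of the columns. For a graph $G$, let $I(G)$ be its incidence graph, with a row for each edge and a column for each vertex. Define
$$h(M)=\max\{j: P_j \text{ occurs in } M\},\qquad t(M)=\max\{j: I(K_j)\text{ occurs in } M\}.$$

**Our Results:** We give two randomized polynomial-time algorithms. They read only the fundamental graph and the weights, and they need no knowledge of $h$ or $t$. The ratios refer to expected weight.

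1. Bridgeless augmentation is approximated within $O(h^2)$ on all matroids with $h(M)\le h$ (Theorem 4.6). The bound holds against the natural linear program, whose integrality gap is at least $h(M)/4$ on some minor of $M$.
2. Connected augmentation is approximated within $O(t\log^{3/2}t)$ on all matroids with $t(M)\le t$, for $t\ge2$ (Theorem 5.4).
3. If $h$, respectively $t$, is unbounded on a minor-closed class, then the corresponding problem on that class contains Set Cover (Theorem 6.1).

Over a finite field the two boundaries can be named explicitly (Corollary 6.2). For example, bridgeless augmentation has a constant ratio on *every* proper minor-closed class of binary matroids. Connected augmentation has one on such a class if the class omits a cographic matroid, and is as hard as Set Cover otherwise.

**Significance of the Results:** For minor-closed classes, the only obstacle to a constant factor is the ability to write down Set Cover directly. No class has an intermediate integrality gap for bridgeless augmentation, such as $\log\log n$. The dichotomies do not assume representability, and their proofs use no decomposition theorem. They also separate the edge and vertex problems, which receive the same guarantee in [KT93]: on regular matroids the first has a constant ratio and the second contains Set Cover.

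The rounding theorem behind both algorithms (Theorem 3.5) is about arbitrary hypergraphs. Suppose that, on every subset of the vertices, some digraph of bounded outdegree has an arc inside each trace of a fixed size $d$. Then weighted hitting set has a constant integrality gap. For $d=2$ this is essentially the known case of linear shallow-cell complexity. Matroids require larger $d$, and we show that $d=4$ suffices whenever $h$ is bounded.

Our constants are large, and we do not improve the ratios known for graphs. We treat a single failure only.

**Previous Work:** For graphs, the factor 2 for both problems is due to Frederickson and JáJá [FJ81], and [KT93] obtains it in nearly linear time. For the edge problem, Traub and Zenklusen [TZ22] reached $1.5+\epsilon$, and Cohen-Addad, Drygala, Klein and Svensson [CDKS26] went below $1.5$. In cographic matroids, bridgeless augmentation is the multicut problem on trees, which has a 2-approximation [GVY97]. In general matroids the greedy algorithm gives $O(\log n)$; see [ASZ15] for a more general failure model.

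Adjiashvili, Hommelsheim and Mühlenthaler [AHM19] introduced *Flexible Matroid Basis*. Here some elements are marked unsafe, and one wants a cheapest spanning set that survives the loss of any one unsafe element. They proved it as hard as Set Cover on transversal matroids, and asked whether constant factors are possible on subclasses such as regular, binary and bicircular matroids. Corollary 6.4 settles these three cases. Parameterized algorithms for fault-tolerant bases appear in [BFGM25, KNS26].

**Related Work:** Our rounding repeatedly halves a sample and repairs the damage. This is the quasi-uniform sampling scheme of Varadarajan [Va10], as refined by Chan, Grant, Könemann and Sharpe [CGKS12]. Their analysis gives a constant when the number of small traces is linear in the number of vertices. That hypothesis already fails for cographic matroids, which encode Vertex Cover. Lemma 3.3 is what replaces it, and its first step is a sampling argument in the style of Clarkson and Shor [CS89].

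Sparse graphs drawn inside the edges of a hypergraph were used to construct $\epsilon$-nets by Pyrga and Ray [PR08]. In Section 4 we find an induced subdivision by random selection, an approach that goes back to Kühn and Osthus [KO04]. Induced subdivisions are also a known way to force pivot-minors [Da23]. Unlike the graphs of [KO04], ours may contain large complete bipartite subgraphs.

## 2 Preliminaries

For matroid terminology see [Ox11]. We assume that $B\neq\emptyset$, that no link is a loop, and that the instance is feasible. Write $\Gamma=\Gamma(M,B)$, and let $N(b)$ be the set of links adjacent to a row $b$. We use the following standard facts.

- A link $f$ is adjacent to $b$ exactly when $f\notin \mathrm{cl}(B-b)$.
- The graph $\Gamma(M^*,E-B)$ is $\Gamma$ with its sides exchanged.
- A set $F$ of links is a bridgeless augmentation exactly when it meets every $N(b)$.
- It is a connected augmentation exactly when $\Gamma[B\cup F]$ is connected.

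Suppose a vertex $z$ of a bipartite graph has exactly two neighbors $a$ and $b$, and these have no other common neighbor. To *bicontract* $z$ is to delete $z$ and identify $a$ with $b$. A *subdivision* of a bipartite graph replaces edges by paths of odd length, with the original vertices staying on their sides.

**Lemma 2.1** *The graphs that occur in $M$ are closed under vertex deletion and bicontraction. If a subdivision of $H$ occurs in $M$, then so does $H$.*

*Proof:* Deleting a column corresponds to deleting a link, and deleting a row to contracting a basis element.

For a bicontraction we may assume by duality that $z$ is a link. Then $\{z,a,b\}$ is a circuit, and $B-a$ is a basis of $M/z\setminus a$. In this minor, a row $x$ is adjacent to $f$ exactly when $f\notin\mathrm{cl}(B-a-x+z)$, the closure being taken in $M$. For $x\ne b$ this closure equals $\mathrm{cl}(B-x)$, so the row is unchanged.

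For $x=b$ the closure is $Z=\mathrm{cl}(B-a-b+z)$. A link adjacent to neither $a$ nor $b$ lies in $Z$. A link $f$ adjacent to $a$ but not to $b$ lies in $\mathrm{cl}(B-b)$ and not in $\mathrm{cl}(B-a-b)$. If it were in $Z$, the exchange axiom would give $z\in\mathrm{cl}(B-a-b+f)\subseteq\mathrm{cl}(B-b)$, which is false. The same holds with $a$ and $b$ interchanged. Hence the new neighborhood of $b$ is $(N(a)\cup N(b))-z$.

Finally, bicontracting an inner vertex of a subdivided edge shortens that path by two. □

A *transversal* of a hypergraph $(V,\mathcal E)$ is a set of vertices that meets every edge. A *fractional transversal* is a vector $x\in[0,1]^V$ with $\sum_{v\in e}x_v\ge1$ for every edge $e$, and its weight is $w(x)=\sum_v w(v)x_v$. The *traces* on $U\subseteq V$ are the sets $e\cap U$. The *VC-dimension* is the largest size of a set $U$ all of whose subsets are traces on $U$.

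Let $d\ge2$ and $K\ge1$ be integers. We call a hypergraph **$(d,K)$-degenerate** if for every $U\subseteq V$ there is a loopless digraph on $U$, with outdegrees at most $K$, such that every trace on $U$ of size exactly $d$ contains both ends of some arc.

We will use the following theorems.

- **(F1)** If the VC-dimension is at most $D$, then a set of $m$ vertices carries at most $(m+1)^D$ traces [Sa72].
- **(F2)** Every digraph has an independent set from which each vertex can be reached in at most two steps [CL74].
- **(F3)** In a $10\mu$-connected graph, any $\mu$ or fewer disjoint pairs of vertices can be joined by vertex-disjoint paths [TW05].
- **(F4)** For $t\ge2$, a simple graph on $m$ vertices with no $K_{t+1}$ minor has $O(mt\sqrt{\log t})$ edges [Ko84, Th84].

## 3 Rounding a Fractional Transversal

The algorithm turns a fractional transversal into a large set of copies of vertices, and halves this set repeatedly. An edge that loses too many copies in one round is hit at once, by the primal-dual method of [BE81]. Put $\epsilon_i=2^{-i/3}/8$, so that $\sum_{i\ge1}\epsilon_i<1/2$.

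**Algorithm** *Find Transversal*
**Input:** A hypergraph $(V,\mathcal E)$ with nonempty edges, and weights $w\ge0$ on $V$.
**Output:** A transversal.

1. Compute a fractional transversal $x$ of least weight. Let $L$ be the least power of two with $L\ge|V|$. Replace each vertex $v$ by $\lfloor 2Lx_v\rfloor$ copies, which have weight $w(v)$ and lie in the same edges as $v$.
2. For each $\tau=1,2,4,\dots,L$, build a set $S_\tau$ as follows. Let $J=\log_2(L/\tau)$, let $V_J$ consist of all copies, and declare all edges *active*. For $i=J,\dots,1$ perform round $i$:

   (a) Put each member of $V_i$ into $V_{i-1}$ independently with probability $1/2$.

   (b) An active edge $e$ *fails* if $|e\cap V_{i-1}|<(1-\epsilon_i)|e\cap V_i|/2$.

   (c) Choose a maximal vector $y\ge0$ on the edges that have just failed, subject to $\sum_{e\ni v}y_e\le w(v)$ for all $v\in V_i$. Add to $S_\tau$ every $v\in V_i$ whose constraint is tight. The failed edges cease to be active.

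   After the last round, add $V_0$ to $S_\tau$.
3. Return the vertices that have a copy in the lightest $S_\tau$.

The algorithm runs in polynomial time. For the analysis, let the hypergraph be $(d,K)$-degenerate, with VC-dimension at most $D$, where $D\ge1$.

**Observation 3.1** *Both properties are preserved by discarding edges, by passing to the traces on a subset, and by copying vertices. Moreover, one may always take $D=(d-1)(2K+1)$.*

*Proof:* In the first claim, only degeneracy under copying needs an argument. Given a set $U$ of copies, let $U'$ consist of those that are the only copy of their vertex in $U$. On $U'$ use the digraph of the original hypergraph. Give each member of $U-U'$ one arc to another copy in $U$ of the same vertex. A trace on $U$ either contains one of these new arcs or is a trace on $U'$.

For the second claim, a digraph of outdegree at most $K$ is $(2K+1)$-colorable. If all subsets of $U$ are traces, then no color class has $d$ vertices. □

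Fix $\tau$, and write $k_i=\tau2^i$.

**Lemma 3.2** *An edge that has not failed in rounds $J,\dots,i+1$ has at least $k_i/2$ members in $V_i$. The set $S_\tau$ meets every edge.*

*Proof:* Every edge starts with at least $2L-|V|\ge k_J$ copies, and $\prod_i(1-\epsilon_i)\ge1/2$. This gives the first claim, so an edge that never fails meets $V_0$. An edge that fails contains a tight vertex, because $y$ is maximal. □

A vertex may lie in arbitrarily many small edges, so we cannot take a union bound over them. The next lemma cuts every small edge into a few pieces, each drawn from a short list kept at one of its vertices.

**Lemma 3.3** *Let $k\ge d$. Each vertex $v$ can be given a family $\mathcal A_k(v)$ of at most $(K^2k^{9d})^D$ sets, each of size at most $k$, with the following property. Every edge $e$ of size at most $k$ is a disjoint union of fewer than $d$ sets, each of which belongs to $\mathcal A_k(v)$ for some $v\in e$.*

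*Proof:* Put each vertex into $U$ independently with probability $1/k$, and let $G_U$ be the digraph given by degeneracy. Let $G^*$ consist of the arcs that belong to $G_U$ with probability at least $1/(4d^2k^d)$. The expected outdegree of a vertex in $G_U$ is at most $K$. Hence the outdegrees of $G^*$ are at most $q=4d^2k^dK$.

Let $|e|\le k$, and let $T\subseteq e$ have size $d$. With probability at least $k^{-d}(1-1/k)^k\ge k^{-d}/4$ we have $e\cap U=T$, and then $G_U$ has an arc inside $T$. There are fewer than $d^2$ possible arcs, so one of them is in $G^*$. Thus $G^*[e]$ has no independent set of size $d$.

Let $R(v)$ be the set of vertices reachable from $v$ in at most two steps of $G^*$. Applying (F2) to $G^*[e]$ gives $v_1,\dots,v_r\in e$, with $r<d$, such that
$$e\subseteq R(v_1)\cup\dots\cup R(v_r).$$

It remains to make the pieces disjoint. For each trace on $R(v)$ that comes from an edge of size at most $k$, fix one such edge and call it a *representative* of $v$. Since $|R(v)|+1\le2q^2$, by (F1) there are at most $(2q^2)^D$ representatives of $v$. Let $\mathcal A_k(v)$ consist of all sets
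$$(f\cap g_0)-(g_1\cup\dots\cup g_j),$$
where $f$ is a representative of $v$, the sets $g_0,\dots,g_j$ are edges, and $0\le j\le d-2$. For a fixed $f$, such a set is determined by at most $d-1$ traces on $f$. Using (F1) and $k\ge d\ge2$, we get
$$|\mathcal A_k(v)|\le(2q^2)^D(k+1)^{dD}\le(K^2k^{9d})^D.$$

Given $e$ and $v_1,\dots,v_r$ as above, let $f_i$ be the representative of $v_i$ that agrees with $e$ on $R(v_i)$. Then $e\subseteq f_1\cup\dots\cup f_r$. The sets $(f_i\cap e)-(f_1\cup\dots\cup f_{i-1})\in\mathcal A_k(v_i)$ partition $e$. □

**Lemma 3.4** *Let $\lambda=d^3D\ln(dDK)$. There is an absolute constant $c\geq 1$ such that, if $c\lambda\le\tau<2c\lambda$, then the expected weight of $S_\tau$ is at most $(2\tau+4)w(x)$.*

*Proof:* The expected weight of $V_i$ is at most $2k_iw(x)$. In particular, $V_0$ contributes at most $2\tau w(x)$.

Consider round $i$, and condition on the earlier rounds. For $k=k_i,2k_i,4k_i,\dots$, let *class $k$* consist of the edges that fail in this round and have $k/2\le|e\cap V_i|<k$. By Lemma 3.2, every edge that fails is in some class.

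Apply Lemma 3.3 to the traces on $V_i$, as Observation 3.1 permits. Call $v\in V_i$ *$k$-unlucky* if some $A\in\mathcal A_k(v)$ has
$$|A\cap V_{i-1}|<\frac{|A|}2-\frac{\epsilon_ik}{4d}.$$
For an edge $e$ of class $k$, the size of $e\cap V_{i-1}$ is more than $\epsilon_ik/4$ below its expectation. The trace of $e$ has fewer than $d$ pieces, so it contains a $k$-unlucky vertex.

Since $k/\tau\ge2^i$, we have $\epsilon_i^2k\ge\tau(k/\tau)^{1/3}/64$. By Hoeffding's inequality, a given vertex is $k$-unlucky with probability at most
$$(K^2k^{9d})^D\exp\Big(-\frac{\epsilon_i^2k}{8d^2}\Big)\le(K^2k^{9d})^D\exp\Big(-\frac{c\,\theta}{512}\Big),\qquad\text{where }\theta=dD\ln(dDK)\,(k/\tau)^{1/3}.$$
Now $\ln k\le\ln\tau+3(k/\tau)^{1/3}$, and for large $c$ we have $\ln\tau=O(\ln c\cdot\ln(dDK))$. So the logarithm of $k^3(K^2k^{9d})^D$ is $O(\theta\ln c)$. If $c$ is a large enough constant, the probability is therefore at most $k^{-3}$.

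The vertices added in step (c) are tight, so their weight is at most $\sum_e|e\cap V_i|\,y_e$. The constraints on $y$ show that its sum over class $k$ is at most the weight of the $k$-unlucky vertices. Hence the conditional expected cost of the round is at most
$$\sum_k k\cdot k^{-3}\,w(V_i)\le2k_i^{-2}w(V_i).$$
Its unconditional expectation is at most $4w(x)/k_i$. These terms sum to at most $4w(x)$. □

**Theorem 3.5** *On a $(d,K)$-degenerate hypergraph of VC-dimension at most $D$, Find Transversal returns a transversal whose expected weight is $O(d^3D\log(dDK))$ times the fractional optimum. In particular, the integrality gap is bounded by a function of $d$ and $K$.*

*Proof:* The output is a transversal by Lemma 3.2. If $L\ge c\lambda$, then one of the values of $\tau$ satisfies the hypothesis of Lemma 3.4. Otherwise $\tau=L$ gives weight at most $2Lw(x)\le2c\lambda w(x)$. □

## 4 Increasing Edge Connectivity in a Matroid

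Let $\mathcal H$ be the hypergraph on the links whose edges are the sets $N(b)$, for $b\in B$. Its transversals are the bridgeless augmentations.

**Algorithm** *Find Bridgeless Aug*
**Input:** The fundamental graph $\Gamma$ and the weights.
**Output:** A bridgeless augmentation $Aug$.

1. Construct $\mathcal H$.
2. Return the result of *Find Transversal* on $\mathcal H$.

By Lemma 2.1, the VC-dimension of $\mathcal H$ is at most $h(M)$. The work is to prove degeneracy. We show that if it fails badly, then $\Gamma$ contains an induced subdivision of every small graph whose rows have degree at most three.

An *$s$-core* is a nonempty set $W$ of links together with a family $\mathcal F$ of 4-element traces on $W$, such that every $v\in W$ lies in $s$ members of $\mathcal F$ that pairwise meet only in $v$. We fix such members for each $v$ and call them the *petals* at $v$.

**Lemma 4.1** *If there is no $s$-core, then $\mathcal H$ is $(4,3s)$-degenerate.*

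*Proof:* Given $U$, start with the family of all 4-element traces on $U$. While the family is nonempty, it does not form an $s$-core on its union. So at some vertex $v$ of the union, a maximal collection of members that contain $v$ and pairwise meet only in $v$ has size less than $s$. Draw arcs from $v$ to the other vertices of this collection, of which there are at most $3s$. By maximality, every member containing $v$ contains one of these arcs. Discard those members and continue. No vertex is chosen twice. □

Fix an integer $\kappa\ge11$. Suppose that some links are labelled *hubs*, some others are labelled *tips*, and the rest are *blank*. A *gadget* consists of the following.

- Three tips.
- A row, its *center*, whose nonblank neighbors are exactly these tips.
- For each of the three tips, $2\kappa$ rows called its *connectors*. The nonblank neighbors of a connector are that tip and one hub. Connectors of the same tip lead to different hubs.

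**Lemma 4.2** *Let $s=2^{14}\kappa^2+3$. If there is an $s$-core, then there is a labelling and a collection of gadgets, no two sharing a tip, whose number exceeds $\kappa$ times the number of hubs.*

*Proof:* Take a maximal collection of disjoint triples $T_1,\dots,T_\nu$ such that each $T_i$ lies in a member $r_i$ of $\mathcal F$. Let $X$ be their union. By maximality, every member of $\mathcal F$ has at least two vertices in $X$.

Put $\eta=1/(1024\kappa)$. Independently, make each vertex of $X$ a hub with probability $\eta$, a tip with probability $1/4$, and blank otherwise. All other links are blank.

Fix $i$. With probability at least $1/128$, the vertices of $T_i$ are tips and the fourth vertex of $r_i$ is blank. Condition on this event, and let $v\in T_i$. At least $s-3$ petals at $v$ avoid $r_i-v$, and each of them has a vertex in $X-v$. With probability at least $\eta/4$, that vertex is a hub and the two remaining vertices are blank. The petal then yields a connector for $v$.

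These events are independent for different petals at $v$, and they involve different hubs. The expected number that hold is at least $(s-3)\eta/4=4\kappa$. By the Chernoff bound, fewer than $2\kappa$ hold with probability at most $e^{-\kappa/2}<1/6$.

It follows that $T_i$ is the set of tips of a gadget with probability at least $1/256$. The number of such $i$, less $\kappa$ times the number of hubs, has expectation at least $\nu/256-3\nu/1024>0$. □

Form an auxiliary bipartite graph on these gadgets and the hubs, in which a gadget is adjacent to every hub reached by one of its connectors. We need a highly connected subgraph in which all three tips of each gadget remain usable. The proof adapts an extremal argument of Mader [Ma72].

**Lemma 4.3** *The auxiliary graph has a $\kappa$-connected induced subgraph $A$ that contains all neighbors of each of its gadgets.*

*Proof:* For a set $Z$ of hubs, let $g(Z)$ count the gadgets whose neighbors all lie in $Z$. Choose $Z$ minimal subject to
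$$g(Z)\ge1\quad\text{and}\quad g(Z)\ge\kappa(|Z|-\kappa).$$
The set of all hubs satisfies both conditions, so $Z$ exists. Let $A$ be induced by $Z$ and the gadgets counted by $g(Z)$.

Gadgets have degree at least $2\kappa$, so $|Z|\ge2\kappa$. A hub $z$ has degree $g(Z)-g(Z-z)$ in $A$. This is at least $\kappa^2$ if $g(Z-z)=0$, and otherwise it exceeds $\kappa$ by minimality. Thus $A$ has minimum degree at least $\kappa$.

Suppose that a set $Y$ with $|Y|<\kappa$ separates $A$ into nonempty parts $A_1$ and $A_2$. Every vertex of $A_j$ has a neighbor in $A_j$, so each part contains both a hub and a gadget. Hence $Z_j=Z\cap(A_j\cup Y)$ is a proper subset of $Z$ with $g(Z_j)\ge1$. Minimality gives $g(Z_j)<\kappa(|Z_j|-\kappa)$. Writing $y=|Y\cap Z|$, we obtain
$$g(Z)\le g(Z_1)+g(Z_2)+|Y|-y<\kappa(|Z|+y-2\kappa)+|Y|-y<\kappa(|Z|-\kappa),$$
a contradiction. □

**Lemma 4.4** *Let $H$ be a bipartite graph with at most $\mu$ vertices and at most $\mu$ edges, whose rows have degree at most three. Let $\kappa=11\mu$ and $s=2^{14}\kappa^2+3$. If there is an $s$-core, then $H$ occurs in $M$.*

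*Proof:* Take $A$ from Lemmas 4.2 and 4.3. Choose a gadget of $A$ for each row of $H$, and a hub of $A$ for each column. Call these the *branch vertices*.

For each edge $e=(\rho,\gamma)$ of $H$, choose a tip of the gadget of the row $\rho$, using different tips for different edges at $\rho$. Choose a hub $a_e$ reached by a connector of that tip, and a gadget $g_e$ adjacent to the hub of the column $\gamma$. We have chosen at most $3\mu$ vertices of $A$, each from at least $\kappa$ candidates, so we may take them all distinct.

Deleting the branch vertices leaves a $10\mu$-connected graph. By (F3), it has disjoint paths joining each $a_e$ to $g_e$. Together with the branch vertices, these paths form a subdivision $S$ of $H$ in $A$, not necessarily induced.

We now select vertices of $\Gamma$.

- Select every hub of $S$.
- For a branch gadget, select its center. For each edge $e$ of $H$ at that row, also select the chosen tip and its connector to $a_e$.
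- Any other gadget of $S$ lies between two hubs of $S$. Select one of its connectors to each of these hubs, and the tips of these two connectors. Select its center if and only if the two tips differ.

Every selected link is nonblank. So a selected connector has exactly its tip and its hub as selected neighbors, and a selected center has exactly the selected tips of its own gadget. The selected vertices therefore induce a subdivision of $H$ in $\Gamma$. Now apply Lemma 2.1. □

**Lemma 4.5** *If $h\ge1$ and $h(M)\le h$, then $\mathcal H$ is $(4,2^{O(h)})$-degenerate.*

*Proof:* In $P_{h+1}$, replace each row with neighbors $\gamma_1,\dots,\gamma_j$, where $j\ge2$, by a path $\rho_1,z_1,\rho_2,\dots,z_{j-1},\rho_j$. Here the $z_i$ are new columns, and the row $\rho_i$ is also adjacent to $\gamma_i$.

The resulting graph $H$ has $2^{O(h)}$ vertices and edges, and its rows have degree at most three. Bicontracting the new columns recovers $P_{h+1}$, so $H$ does not occur in $M$. By Lemma 4.4 there is no $s$-core for some $s=2^{O(h)}$, and Lemma 4.1 applies. □

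**Theorem 4.6** *Let $h\ge1$. On every matroid with $h(M)\le h$, Find Bridgeless Aug returns in polynomial time a bridgeless augmentation whose expected weight is $O(h^2)$ times the fractional optimum.*

*Proof:* Apply Theorem 3.5 with $d=4$, $D=h$ and $K=2^{O(h)}$. □

The integrality gap must grow at least linearly with $h$. If $P_h$ occurs in $M$, keep only its rows of degree $\lceil h/2\rceil$ and use unit weights. The fractional optimum on this minor is at most 2, while every transversal has more than $h/2$ links.

## 5 Increasing Vertex Connectivity in a Matroid

Connected augmentation has a constraint for every bipartition of $B$. We show that, at the loss of a factor of 2, it is enough to satisfy the constraints of one laminar family determined by the weights.

Number the links $f_1,\dots,f_m$ in order of nondecreasing weight, and let $\Gamma_j=\Gamma[B\cup\{f_1,\dots,f_j\}]$ for $0\le j\le m$. A *cluster* is the vertex set of a component of a disconnected $\Gamma_j$. For a cluster $X$, let $\delta(X)$ be the set of links outside $X$ that have a neighbor in $X$. Let $\mathcal K$ be the hypergraph on the links whose edges are the sets $\delta(X)$.

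**Algorithm** *Find Connected Aug*
**Input:** The fundamental graph $\Gamma$ and the weights.
**Output:** A connected augmentation $Aug$.

1. Construct $\mathcal K$, and let $F$ be the result of *Find Transversal* on it.
2. Set $Aug=F$. For $j=1,\dots,m$, add $f_j$ to $Aug$ if it has neighbors in two components of $\Gamma[B\cup Aug]$.

**Observation 5.1** *The clusters form a laminar family, and a link in a cluster has all its neighbors in that cluster. Consequently every connected augmentation is a transversal of $\mathcal K$.*

**Lemma 5.2** *The set $Aug$ is a connected augmentation, and $w(Aug)\le2w(F)$.*

*Proof:* After $f_j$ has been examined, $\Gamma[B\cup Aug]$ partitions $B$ in the same way as $\Gamma'_j=\Gamma[B\cup F\cup\{f_1,\dots,f_j\}]$. Taking $j=m$ proves feasibility.

Fix $j\ge0$. Each link added after this point reduces the number of components. If $\Gamma_j$ is connected, no such link is added. Otherwise each component of $\Gamma'_j$ contains a component $X$ of $\Gamma_j$. It therefore contains a link of $F\cap\delta(X)$, and this link has index greater than $j$.

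In both cases, $Aug-F$ has no more links of index greater than $j$ than $F$ does. This holds for all $j$ and the weights are nondecreasing, so $w(Aug-F)\le w(F)$. □

**Lemma 5.3** *If $t\ge2$ and $t(M)\le t$, then $\mathcal K$ is $(2,O(t\sqrt{\log t}))$-degenerate.*

*Proof:* For a set $U$ of links, let $G_U$ be the simple graph formed by the 2-element traces on $U$. We show that it has $O(|U|\,t\sqrt{\log t})$ edges. Since $G_U[U']\subseteq G_{U'}$ for $U'\subseteq U$, repeatedly removing a vertex of least degree then gives the required orientation.

For each edge of $G_U$ choose a *witness*, that is, a cluster $X$ such that $\delta(X)\cap U$ is this edge. Note that if $X\subseteq X'$ and $X\cap U=X'\cap U$, then $\delta(X)\cap U\subseteq\delta(X')\cap U$. So nested witnesses of different edges meet $U$ in different sets. We count the edges in two groups.

*Case 1: the witness meets $U$.* Two witnesses with the same nonempty intersection with $U$ would be nested. Hence the sets $X\cap U$ are distinct. They form a laminar family on $U$, so there are at most $2|U|$ such edges.

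*Case 2: the witness is disjoint from $U$.* Let these edges form the graph $G'$ on $U$. No two of their witnesses are nested, so the witnesses are pairwise disjoint. By Observation 5.1, no edge of $\Gamma$ joins two of them.

For an edge $(u,v)$ with witness $X$, take a shortest path from $u$ to $v$ in $\Gamma[X\cup\{u,v\}]$. The path is induced, and its inner vertices have no neighbors in $U$ other than $u$ and $v$. Thus $U$ and these paths induce a subdivision of $I(G')$, and $I(G')$ occurs in $M$.

Contracting an edge of a simple graph corresponds to bicontracting its row, after which duplicate rows can be deleted. So a $K_{t+1}$ minor of $G'$ would make $I(K_{t+1})$ occur in $M$. There is therefore no such minor, and (F4) bounds the number of edges of $G'$. □

**Theorem 5.4** *Let $t\ge2$. On every matroid with $t(M)\le t$, Find Connected Aug returns in polynomial time a connected augmentation whose expected weight is $O(t\log^{3/2}t)$ times the optimum.*

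*Proof:* By Lemma 5.3 and Observation 3.1, Theorem 3.5 applies to $\mathcal K$ with $d=2$, $K=O(t\sqrt{\log t})$ and $D=2K+1$. By Observation 5.1, the fractional optimum for $\mathcal K$ is a lower bound on the optimal augmentation. Lemma 5.2 loses a further factor of 2. □

## 6 Augmentation in Minor-Closed Classes

We now show that the two algorithms cover every minor-closed class that does not encode Set Cover. Recall that, for some $c>0$, it is NP-hard to approximate Set Cover within $c\log n$ on instances of size $n$ [RS97].

**Theorem 6.1** *Let $\mathcal M$ be a minor-closed class of matroids.*

*(a) If $h$ is bounded on $\mathcal M$, then bridgeless augmentation on $\mathcal M$ has a randomized constant-factor approximation. Otherwise every bipartite graph is a fundamental graph of a member of $\mathcal M$.*

*(b) If $t$ is bounded on $\mathcal M$, then connected augmentation on $\mathcal M$ has a randomized constant-factor approximation. Otherwise $I(G)$ is a fundamental graph of a member of $\mathcal M$ for every simple graph $G$.*

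*In each unbounded case, with instances given by their fundamental graphs, Set Cover reduces to the problem in polynomial time with the same solution values.*

*Proof:* The bounded cases are Theorems 4.6 and 5.4.

Take any bipartite graph, and add a private column to each row. The rows now have distinct neighborhoods, so the graph is an induced subgraph of $P_j$ for all large $j$. If $h$ is unbounded, the original graph therefore occurs. Bridgeless augmentation on an arbitrary bipartite graph is Set Cover.

If $t$ is unbounded, then $I(G)$ occurs, being an induced subgraph of $I(K_j)$ for all large $j$. Connected augmentation on $I(G)$ is weighted connected vertex cover, which is known to contain Set Cover [Fu01]. We recall a reduction. Let $G$ have a vertex for each element, a vertex for each set, and a root. Join each set to its elements and to the root. The root and the elements get weight zero, and the sets keep their weights.

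We may assume that all links of the root and the elements are taken. They leave one component for the root and one for each element. The link of a set joins the root's component to the components of its elements. Hence a collection of sets completes a connected augmentation exactly when it is a cover. □

To name the boundaries over a finite field, we use the growth rate theorem of Geelen, Kung and Whittle [GKW09]. It states that every minor-closed class satisfies one of the following.

1. Its simple members of rank $r$ have $O(r)$ elements.
2. They have $O(r^2)$ elements, and the class contains all graphic matroids.
3. The class contains all $GF(q)$-representable matroids, for some prime power $q$.
4. The class contains all simple matroids of rank two.

**Corollary 6.2** *Let $\mathcal M$ be a minor-closed class of matroids representable over a fixed finite field of characteristic $p$, with instances given by matrices. Bridgeless augmentation has a randomized constant-factor approximation if $\mathcal M$ omits some $GF(p)$-representable matroid. Connected augmentation has one if $\mathcal M$ omits some cographic matroid. In the remaining cases, approximation within $c\log n$ is NP-hard for some $c>0$.*

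*Proof:* Apply the growth rate theorem to the dual class $\mathcal M^*$. Outcome 4 is impossible over a fixed finite field. In outcome 3, $q$ is a power of $p$, since $PG(2,q)$ is representable only in the characteristic of $GF(q)$.

Suppose a graph with $j$ columns occurs in a member of $\mathcal M$. Then its rows with distinct nonempty neighborhoods are pairwise nonparallel nonloops in a member of $\mathcal M^*$ of rank $j$. If $h$ is unbounded, there are $2^j-1$ such rows for every $j$, which forces outcome 3. So $\mathcal M$ contains all $GF(p)$-representable matroids, as these are closed under duality. If $t$ is unbounded, there are $\binom j2$ such rows, which forces outcome 2 or 3. So $\mathcal M$ contains all cographic matroids. This proves the two positive claims.

For hardness it remains to construct the matrices. A bipartite graph with 0-1 matrix $C$ is a fundamental graph of the matroid of $[I\mid C]$ over $GF(p)$. The graph $I(G)$ is the fundamental graph, for the basis $E(G)$, of the cographic matroid of $G$ with a universal vertex added. Both representations can be written down in polynomial time. □

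We finish with the question of [AHM19]. Bicircular matroids belong to the minor-closed class of *frame* matroids [Za91]. The elements of a frame matroid are the edges of a graph, which may have loops and parallel edges. Every circuit forms a connected subgraph of minimum degree at least two, and the rank is at most the number of vertices.

**Lemma 6.3** *Regular matroids have $h\le2$. Frame matroids have $h\le3$ and $t\le7$.*

*Proof:* If $P_3$ occurs in a binary matroid, then the dual has a minor of rank three with seven points. This is the Fano matroid, which is not regular.

Now take a frame matroid with a connected fundamental graph that has $j\ge2$ columns, and whose rows have distinct neighborhoods. The matroid is connected and has nullity $j$. Its underlying graph, without isolated vertices, is therefore connected, has minimum degree at least two, and is not a cycle. It has at most $j$ more edges than vertices, so suppressing the vertices of degree two leaves at most $3j$ edges.

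Edges on the same suppressed path lie in the same circuits, so each path contains at most one row. Hence there are at most $3j$ rows. For $P_j$ without its empty row this gives $2^j-1\le3j$, and for $I(K_j)$ it gives $\binom j2\le3j$. □

**Corollary 6.4** *For $h\ge1$, Flexible Matroid Basis has a randomized $O(h^2)$-approximation on matroids with $h(M)\le h$, given by an independence oracle. In particular, the ratio is constant on regular matroids, on bicircular matroids, and on each proper minor-closed class of binary matroids. On the class of all binary matroids the problem contains Set Cover.*

*Proof:* Let $S^*$ be an optimal solution, and let $B$ be a basis of least weight, so that $w(B)\le w(S^*)$. Run *Find Transversal* on the edges $N(b)$ for the unsafe $b\in B$, and add the result to $B$. This gives a feasible solution.

For each unsafe $b\in B$, the set $S^*-b$ spans $M$, so it meets the cocircuit $N(b)+b$. Hence $S^*-B$ is a transversal of these edges. By Observation 3.1, Lemma 4.5 and Theorem 3.5, the added links have expected weight $O(h^2)\,w(S^*)$.

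The three named cases have bounded $h$ by Lemma 6.3 and the proof of Corollary 6.2. For the last claim, take the binary matroid of $[I\mid C]$, and make the columns of $I$ unsafe and of weight zero. □

We leave open whether the ratio in Theorem 4.6 can be lowered to $O(h)$, and whether the dichotomy of Theorem 6.1(a) holds for every fixed number of failures.
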